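# A Signal Ceiling at $n^{5/4}$ for Recovering Smoothly Sampled Point Clouds from Dense Noisy Geometric Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Signal+Noise Graph Model, $n$ points of $\mathbb R^d$ are perturbed by Gaussian noise and joined when their inner product exceeds a threshold $\tau$. Brailovskaya, Cook and Poinelli recover the cloud under the cap $\sqrt d\operatorname{Tr}\Sigma\le\log^{-2}n$ on its second moment matrix, and leave the optimal cap open. We find it, up to logarithmic factors, for dense graphs on independent samples from an unknown regular density on a subspace of fixed dimension $k\ge2$, with $\tau\asymp\operatorname{Tr}\Sigma$ known and any $d>k$. Put $\lambda=\tau\sqrt d$. A polynomial-time algorithm recovers the Gram matrix when $\log^Cn\le\lambda\le n^{5/4}/\log^Cn$. When $\lambda\gg n^{5/4}$, the graph is indistinguishable from a noiseless one, and no estimator can resolve an ambiguity given by the Lorentz group. For $n\log^3n\le\lambda\le n^{5/4}$, the optimal relative error is $\lambda^2/n^{5/2}$, up to logarithmic factors.

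## 1. Introduction

A geometric graph keeps one bit for each pair of data points. Spectral methods read the geometry from these bits when the probability of an edge is nearly linear in the inner product of the clean points. For noisy high-dimensional data, this linearity requires a weak signal.

Li and Schramm [LS] carried out such an analysis for a mixture of two Gaussians. Brailovskaya, Cook and Poinelli [BCP] introduced the Signal+Noise Graph Model (SNGM), in which an arbitrary cloud is perturbed by $\mathcal N(0,I_d/d)$ noise, and proved spectral recovery for numerically low-rank clouds. They require $\sqrt d\operatorname{Tr}\Sigma\le\log^{-2}n$. They observe that some cap is needed in general, because a strong signal can disconnect the graph, and they leave its optimal value open. For the two-component mixture, Fernandez and Zhu [FZ] show that a large separation creates isolated vertices and so prevents exact recovery of the labels.

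Other work treats anisotropic Gaussian points [MM], soft graphs on manifolds with a bi-Lipschitz link [HJM], and tests of a noisy geometric graph against an Erdős–Rényi graph [LR]. In one-bit matrix completion, Davenport, Plan, van den Berg and Wootters [DPBW] pointed out that signs alone do not determine a low-rank matrix, so that some noise is needed. Indefinite orthogonal groups appear as ambiguities of latent positions in [RCTP].

In this work we determine how much noise is needed, for clouds that have no connectivity obstruction. Without noise, the graph is invariant under a projective action of the Lorentz group $O(k,1)$, which distorts the cloud. Noise breaks this symmetry. For dense graphs on samples from a regular density in fixed dimension, with known threshold, we show that the broken symmetry can be exploited until
$$\operatorname{Tr}\Sigma\approx n^{5/4}/\sqrt d,$$
and no further (Theorems 2.3 and 2.4).

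This ceiling differs from two natural guesses. The noise orthogonal to the signal stops changing edges at $\lambda\approx n^2$. It falls below the $1/n$ scale at which vertices are located at $\lambda\approx n$. At the true ceiling it still changes about $n^{3/4}$ edges, although it is smaller than that scale by a factor $n^{1/4}$.

Several ingredients come from elsewhere. The initialization uses a compactness argument like those in ordinal embedding [KL], together with a theorem of Shiffman [Sh]. The refinement is a smoothed perceptron. Its analysis uses the classical smoothing property of the Radon transform [Na], which here plays the role of dithering [GS]. Multiplying residuals from independent subsamples is a familiar device for estimating quadratic functionals [BR, NR].

### 1.1. Notation

Limits are taken as $n\to\infty$, and $d,\tau$ may depend on $n$. The constants $c,C$, and those in $\lesssim$, $\asymp$ and $O(\cdot)$, may depend on $k$ and the sampling law, but not on $n,d,\tau$.

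We write $\Phi,\varphi$ for the standard Gaussian distribution function and density, $\varphi_\beta(t)=\varphi(t/\beta)/\beta$, and $\delta$ for the Dirac mass at $0$. The total variation and Hellinger distances are $d_{\rm TV}$ and $d_{\rm H}$. For $u,v\in\mathbb R^k$, put
$$h(u,v)=\langle u,v\rangle-1,\qquad H_u=\{v:h(u,v)=0\},\qquad \mathcal Q=\{(u,v):h(u,v)=0\}.$$
For $k\ge2$, $\mathcal Q$ is a connected analytic manifold. Hence a polynomial that vanishes on a nonempty open part of $\mathcal Q$ vanishes on all of it. Finally, $\mathcal P$ is the space of polynomials in $(u,v)$ of degree at most two in each of $u$ and $v$.

## 2. Model setup and results

### 2.1. The model

**Definition 2.1 (Regular law).** Fix $k\ge2$. A law $\nu$ on $\mathbb R^k$ with density $\rho$ is *regular* if

1. $\sqrt\rho$ is Lipschitz on $\mathbb R^k$;
2. $\Omega=\{\rho>0\}$ is bounded and connected;
3. $0<\nu\{v:\langle u,v\rangle\ge1\}<1$ for every $u\in\overline\Omega$.

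The last condition says that every point has both neighbors and non-neighbors. Equivalently, $H_u$ meets $\Omega$ for every $u\in\overline\Omega$. In particular, $0\notin\overline\Omega$.

**Definition 2.2 (Sampled SNGM).** Let $d>k$ and $\tau>0$. Draw $u_1,\dots,u_n$ independently from $\nu$ and set
$$x_i=\sqrt\tau\,(u_i,0)\in\mathbb R^d,\qquad y_i=x_i+z_i,$$
with independent $z_i\sim\mathcal N(0,I_d/d)$. The graph $G_\nu$ has adjacency matrix $A_{ij}=\mathbf 1(\langle y_i,y_j\rangle\ge\tau)$, $i\ne j$. The *noiseless graph* $G_\nu^\infty$ has adjacency matrix $\mathbf 1(\langle u_i,u_j\rangle\ge1)$.

Let $X$ have rows $x_i$, and let $\Sigma=X^\top X/n$. The *signal strength* is
$$\lambda:=\tau\sqrt d\asymp\sqrt d\operatorname{Tr}\Sigma .$$
Given the cloud, $G_\nu$ is the SNGM of [BCP] whose edge density corresponds to $\tau$. We fix the threshold before sampling, as in [LS]. When $\lambda\to\infty$, the edge density tends to a constant in $(0,1)$.

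Let $O(k,1)$ be the group preserving the form $\langle u,v\rangle-st$ on $\mathbb R^k\times\mathbb R$. A matrix $\Lambda\in O(k,1)$ defines a *Lorentz map* $g$ and an affine function $c_g$ by $\Lambda(u,1)=c_g(u)\,(g(u),1)$. Then
$$h(gu,gv)=\frac{h(u,v)}{c_g(u)c_g(v)}.\tag{2.1}$$
So $g$ preserves the noiseless graph whenever $c_g>0$ on $\overline\Omega$. The basic example is the boost
$$g_\theta(u)=\frac{(u^1\cosh\theta+\sinh\theta,\ u^2,\dots,u^k)}{c_\theta(u)},\qquad c_\theta(u)=\cosh\theta+u^1\sinh\theta,$$
where superscripts denote coordinates. For $|\theta|\le\theta_0(\nu)$, the image $\nu_\theta$ of $\nu$ under $g_\theta$ is again regular.

### 2.2. Recovery algorithm

*Inputs:* the graph, $k$, $d$, $\tau$, and a large constant integer $\ell$. Set
$$\sigma=\frac{\sqrt{d-k}}{\tau d}\asymp\frac1\lambda,\qquad \beta_*=\Big(\sigma+\frac1n\Big)\log^{11}n,\qquad \beta_j=\max(2^{-j}\ell^{-10},\beta_*),$$
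and $m=\lceil\log\log n\rceil$, $J=\lceil\log_2n\rceil$, $N=\lfloor n/\log^2n\rfloor$.

Reserve a *training set* consisting of $m$ seeds and $3J\ell^2$ disjoint batches of $N$ vertices. It has size $O(n/\log n)$. The other vertices are *test vertices*.

1. **Initialize.** Let $\operatorname{Ham}(i,j)=m^{-1}\#\{\text{seeds }s\ne i,j:A_{is}\ne A_{js}\}$. A *candidate of level $M$* assigns to the seeds points $b_j\in m^{-3}\mathbb Z^k$ with $|b_j|\le M$. For distinct seeds it must satisfy $A_{ij}=\mathbf 1(h(b_i,b_j)\ge0)$ and
$$|b_i-b_j|\le M(\operatorname{Ham}(i,j)+m^{-1/3}),\qquad \operatorname{Ham}(i,j)\le M(|b_i-b_j|+m^{-1/3}).$$
Find a candidate of least integer level $M\le m$, and output $0$ if there is none. Give each other vertex the position of a seed nearest to it in $\operatorname{Ham}$.

2. **Refine.** An *update at bandwidth $\beta$* takes a fresh batch $B$ and, for every vertex $i$ not yet used, sets
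$$b_i\leftarrow b_i+\frac1{\ell N}\sum_{j\in B}\Big(A_{ij}-\Phi\big(h(b_i,b_j)/\beta\big)\Big)b_j .$$
*Block $j$* consists of $\ell^2$ updates at bandwidth $\beta_j$. Run blocks $0,\dots,J-1$.

3. **Duplicate.** From the resulting state, run blocks $J,\dots,2J-1$ twice, on disjoint batches. This gives each test vertex two positions $b_i^{(1)},b_i^{(2)}$. Put $h_{ij}^{(\alpha)}=h(b_i^{(\alpha)},b_j^{(\alpha)})$.

4. **Measure the noise.** Set
$$Y_{ij}=\beta_*\varphi(h_{ij}^{(1)}/\beta_*)-\big(h_{ij}^{(1)}+h_{ij}^{(2)}\big)\big(A_{ij}-\Phi(h_{ij}^{(1)}/\beta_*)\big).$$
For a polynomial $\psi$, let $S(\psi)$ and $W(\psi)$ be the averages of $\psi(b_i^{(1)},b_j^{(1)})Y_{ij}$ and of $\psi(b_i^{(1)},b_j^{(1)})\varphi_{\beta_*}(h_{ij}^{(1)})$ over ordered pairs of distinct test vertices. Among affine functions $\chi$ with coefficients in $n^{-1}\mathbb Z\cap[-\ell,\ell]$, let $\hat\chi$ minimize
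$$\max_{\text{monomials }\psi\in\mathcal P}\big|\sigma^{-2}S(\psi)-W\big(\psi\cdot(\chi\otimes\chi)^2\big)\big|.$$

5. **Output.** For test vertices $i,j$, return
$$\hat K_{ij}=\tau\Big(1+\frac{h_{ij}^{(1)}}{\hat\chi(b_i^{(1)})\hat\chi(b_j^{(1)})}\Big).$$

Three runs with disjoint training sets cover all pairs. Step 1 examines $m^{O(m)}\le n$ configurations. The algorithm therefore uses polynomially many arithmetic operations and evaluations of $\Phi$ and $\varphi$.

### 2.3. Main results

**Theorem 2.3 (Recovery below the ceiling).** There is an absolute constant $C_0$ with the following property. Let $\nu$ be regular, fix any $\ell\ge\ell_0(\nu)$, and suppose that $d>k$ and
$$\log^{C_0}n\le\lambda\le n^{5/4}/\log^{C_0}n.$$
Then with probability $1-o(1)$,
$$\max_{i,j}\frac{|\hat K_{ij}-\langle x_i,x_j\rangle|}{\tau}\le C(\nu,\ell)\Big(\frac1{\sqrt\lambda}+\frac{\lambda^2}{n^{5/2}}\Big)\log^{30}n=o(1).\tag{2.2}$$
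The same bound holds for samples from $\nu_{\theta_n}$, for any $\theta_n\to0$. Moreover, $d_{\rm TV}(G_\nu,G_\nu^\infty)\to1$.

Since $\|XX^\top\|_F\asymp n\tau$, (2.2) also bounds the relative Frobenius error. Our lower bound holds even for the scale-free loss
$$\operatorname{err}(\hat K)=\inf_{t\in\mathbb R}\|t\hat K-XX^\top\|_F/\|XX^\top\|_F .$$

**Theorem 2.4 (Impossibility).** Let $\nu$ be regular, $d>k$ and $\lambda\ge n\log^3n$.

(a) $d_{\rm TV}(G_\nu,G_\nu^\infty)\le Cn^{5/2}/\lambda^2+o(1)$.

(b) Uniformly over $|\theta|\le\theta_0$, $\ d_{\rm TV}(G_\nu,G_{\nu_\theta})\le C|\theta|\,n^{5/2}/\lambda^2+o(1)$.

(c) There are $c,c'>0$ such that the following holds for $\theta=c\min(1,\lambda^2/n^{5/2})$ and all large $n$. Every estimator satisfies $\mathbb P(\operatorname{err}(\hat K)\ge c'\theta)\ge1/3$ under at least one of $\nu$ and $\nu_\theta$. The estimator may know $k,d,\tau$ and both candidate laws.

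Thus $n^{5/4}$ is the threshold both for recovering the cloud and for detecting that noise was added. For $n\log^3n\le\lambda\le n^{5/4}$, the error $\lambda^2/n^{5/2}$ is optimal up to logarithmic factors. In this range a stronger signal makes the optimal error larger.

**Remark 2.5 (What survives above the ceiling).** Proposition 3.1 needs no upper bound on $\lambda$. For every $\lambda\ge\log^{C_0}n$, it locates all test vertices, up to one common Lorentz map, with error $O((\lambda^{-1/2}+n^{-1})\log^{11}n)$.

**Remark 2.6 (On the assumptions).** The results of [BCP] allow deterministic clouds, growing rank and sparse graphs. We do not treat these, nor laws that are singular in their linear span. We also do not treat the polylogarithmic window between their cap and $\log^{C_0}n$.

### 2.4. Example: a thickened sphere

Let $\rho(u)\propto(|u|-r_1)_+^2(r_2-|u|)_+^2$, with $r_1<r_2$ and $r_1r_2>1$. This law is regular. For small $\theta\ne0$, the law $\nu_\theta$ is supported between two ellipsoids. Below the ceiling, the algorithm recovers the round shell. When $\lambda\gg n^{5/4}$, no test distinguishes it from the distorted one.

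## 3. Proof overviews

Write $y_i=\sqrt\tau\,(a_i,\zeta_i)$ with $a_i\in\mathbb R^k$. Then $a_i$ and $\zeta_i$ are independent, $\mathbb E|a_i-u_i|^2\le k/\lambda$, and
$$A_{ij}=\mathbf 1\big(h(a_i,a_j)+\langle\zeta_i,\zeta_j\rangle\ge0\big),\qquad \mathbb E\langle\zeta_i,\zeta_j\rangle^2=\sigma^2 .$$

Here is the source of the exponent. The pairs within $c/n$ of the threshold form a subcritical graph with about $n$ small components. Centered noise of size $\sigma\ll1/n$ changes the law of each component by $(n\sigma)^2$ in Hellinger distance. The noise is therefore invisible when $n(n\sigma)^4\ll1$. Section 7 makes this precise. To match it, the algorithm must estimate $\sigma^2$ with error close to $n^{-5/2}$, although its position errors are only bounded by about $1/n$.

**Truncation.** In Sections 3–6 we condition each vertex on $|a_i-u_i|\le\lambda^{-1/2}\log n$ and $|\zeta_i|^2\le\log^2n\cdot\mathbb E|\zeta_i|^2$. This event fails with probability at most $e^{-c\log^2n}$. The variables $\omega_i=(a_i,\zeta_i)$ remain i.i.d., with $\zeta_i$ symmetric and independent of $a_i$. Let $\omega,\omega'$ be two independent copies, and let $\mathbb E'$ denote the average over $\omega'$. For each fixed $s>0$ and every $\omega$,
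$$\mathbb E'|\langle\zeta,\zeta'\rangle|^s\lesssim(\sigma\log n)^s,\qquad \mathbb E\langle\zeta,\zeta'\rangle^2=\sigma^2(1+O(1/n)).\tag{3.1}$$

The density $\rho_n$ of $a$ is uniformly Lipschitz, converges uniformly to $\rho$, and is supported within $o(1)$ of $\overline\Omega$. We use nothing else about $\rho_n$. The proof therefore also covers sampling from $\nu_{\theta_n}$.

**Frames.** A *frame* is a member $g$ of a compact set $\mathcal K'\subset O(k,1)$, fixed after Lemma 5.1. This set contains the identity, and all its members have $c_g>0$ on a compact neighborhood $U\not\ni0$ of $\overline\Omega$. In a given frame we write
$$q=g(a),\qquad h=h(q,q'),\qquad \xi=\frac{\langle\zeta,\zeta'\rangle}{c_g(a)c_g(a')},\qquad\text{so that }A=\mathbf 1(h+\xi\ge0).$$
Define a measure $\mu$ on pairs, and an operator $L$ on $\mathbb R^k$-valued functions of $\omega$, by
$$\int F\,d\mu=\mathbb E[\delta(h)F(\omega,\omega')],\qquad Lf(\omega,\omega')=\langle f(\omega),q'\rangle+\langle q,f(\omega')\rangle .$$
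Thus $\mu$ describes the pairs at the threshold, and $Lf$ is the first-order change of $h$ when the points move by $f$. Polynomials integrated against $\mu$ are evaluated at $(q,q')$.

**Proposition 3.1 (Positions up to a Lorentz map).** Let $\nu$ be regular, $\ell\ge\ell_0(\nu)$ and $\lambda\ge\log^{C_0}n$. There are a frame $g$ and functions $f^{(1)},f^{(2)}$, depending only on the training vertices, such that with probability $1-o(1)$:

(a) $b_i^{(\alpha)}=g(a_i)-f^{(\alpha)}(\omega_i)$ for $\alpha=1,2$ and every test vertex $i$;

(b) $\|f^{(\alpha)}\|_\infty\le\beta_*$;

(c) $\big|\int\psi\,Lf^{(1)}Lf^{(2)}\,d\mu\big|\le\beta_*^{5/2}\log^2n$ for every monomial $\psi\in\mathcal P$.

The function $\chi_*=c_{g^{-1}}$ is affine and satisfies $\chi_*(g(a))=1/c_g(a)$. The local noise level reveals it.

**Proposition 3.2 (Noise profile).** Under the same assumptions, with probability $1-o(1)$,
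$$S(\psi)=\sigma^2\!\int\psi\,(\chi_*\otimes\chi_*)^2d\mu+O(\beta_*^{5/2}\log^2n)$$
for every monomial $\psi\in\mathcal P$. On the same event, $W(\psi)=\int\psi\,d\mu+O(\beta_*^{1/2}\log n)$ for every monomial of degree at most eight.

*Proof of Theorem 2.3.* Put $\varepsilon=\sigma^{-2}\beta_*^{5/2}\log^2n$. It is bounded by the right side of (2.2), and tends to zero if $C_0$ is large.

For large $\ell$, the grid of Step 4 contains a function within $O(1/n)$ of $\chi_*$. By Proposition 3.2, the minimum in that step is $O(\varepsilon)$. Hence $F=(\hat\chi\otimes\hat\chi)^2-(\chi_*\otimes\chi_*)^2\in\mathcal P$ satisfies $|\int\psi F\,d\mu|\lesssim\varepsilon$ for all monomials $\psi\in\mathcal P$.

Give $\mathcal P$ the Euclidean norm of the coefficients. Let $F_0$ be the component of $F$ orthogonal to the polynomials that vanish on $\mathcal Q$. The density $\rho_n$ is bounded below on compact subsets of $\Omega$. By the remark on $\mathcal Q$ in Section 1.1 and compactness of $\mathcal K'$,
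$$|F_0|^2\lesssim\int F_0^2\,d\mu=\int F_0F\,d\mu\lesssim\varepsilon|F_0|.$$
So $F=O(\varepsilon)$ on bounded subsets of $\mathcal Q$.

The function $\tilde\chi(u)=c_g(u)\hat\chi(g(u))$ is affine, and
$$c_g(u)^2c_g(v)^2F(gu,gv)=\tilde\chi(u)^2\tilde\chi(v)^2-1 .$$
The right side is $O(\varepsilon)$ on $\mathcal Q\cap\Omega^2$. By equivalence of norms, it is $O(\varepsilon)$ on every bounded subset of $\mathcal Q$. Evaluate it at $(e_i,e_i+te_j)$ with $i\ne j$. The value $t=0$ gives $\tilde\chi(e_i)^4=1+O(\varepsilon)$. Subtracting the values at $t=\pm1$ gives $\tilde\chi(e_i)^3\partial_j\tilde\chi=O(\varepsilon)$. Therefore $\tilde\chi=\pm1+O(\varepsilon)$ on bounded sets. By (2.1) and Proposition 3.1,
$$\frac{\hat K_{ij}}\tau=1+\frac{h(a_i,a_j)}{\tilde\chi(a_i)\tilde\chi(a_j)}+O(\beta_*)=\langle u_i,u_j\rangle+O(\varepsilon+\lambda^{-1/2}\log n).$$
This proves (2.2).

Finally, $S(1)\gtrsim\sigma^2$ with probability $1-o(1)$. The proofs of both propositions also apply to $G_\nu^\infty$, with $a_i=u_i$, $\zeta_i=0$ and the same bandwidths. There the main term vanishes, so $S(1)=O(\varepsilon\sigma^2)$. Hence $d_{\rm TV}(G_\nu,G_\nu^\infty)\to1$. ∎

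## 4. Estimates near the threshold

All bounds in this section are uniform over frames. Fix a closed annulus $\mathbb A$ around $0$ that contains every $g(U)$. For $u\in\mathbb A$, the slab $\{v\in\mathbb A:|h(u,v)-t|\le s\}$ has volume $O(s)$. In particular, the marginals of $\mu$ have bounded density with respect to the law of $\omega$.

**Lemma 4.1.** If $U$ is small enough, there is a connected open set $\Omega_0$ with $\overline{\Omega_0}\subset\Omega$ such that, for $u,u'\in U$, $w\in\mathbb R^k$ and $|t|\le c$,
$$\int_{\Omega_0}\langle w,v\rangle^2\delta(h(u,v)-t)\,dv\gtrsim|w|^2,\qquad \mathbb P\big(h(u,a)h(u',a)<0\big)\asymp|u-u'|.$$
The first bound also holds for $g(U)$ and $g(\Omega_0)$.

*Proof.* By regularity and compactness, we can choose $U$, $\Omega_0$ and $r_0>0$ so that each $H_u$, $u\in U$, passes through the center of a ball of radius $r_0$ in $\Omega_0$. Frames preserve this property, with a smaller radius.

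The hyperplanes stay away from $0$. Hence $|\langle w,v\rangle|\gtrsim|w|$ on a disc of fixed radius in $H_u$, lying well inside that ball. This gives the first bound.

Now take $w=u'-u$, and move the disc in the normal direction, to the appropriate side, by at most $c|w|$. It sweeps out a set of volume $\gtrsim|w|$ on which the two signs differ. Conversely, the signs differ only in a slab of width $O(|w|)$. ∎

**Lemma 4.2.** Define $R_tf(u)=\int_{\mathbb A}f(v)\delta(h(u,v)-t)\,dv$ on $L^2(\mathbb A)$. Then $\|R_t\|\lesssim1$ and $\|R_t-R_0\|\lesssim|t|^{1/2}$. Also, for $u,u'\in\mathbb A$,
$$\int_{\mathbb A}\varphi_\beta(h(u,v))\varphi_\beta(h(u',v))\,dv\lesssim\frac1{\beta+|u-u'|}.\tag{4.1}$$

*Proof.* The first bound is the Schur test, so for the second we may assume $|t|\le1/2$. For a unit vector $e$, put $F_e(x)=\int f(v)\delta(\langle e,v\rangle-x)\,dv$. Then $\hat F_e(y)=\hat f(ye)$. Since $k\ge2$,
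$$\int\|F_e\|_{H^{1/2}}^2\,de\lesssim\|\hat f\|_\infty^2+\|\hat f\|_2^2\lesssim\|f\|_2^2 .$$
We have $R_tf(se)=s^{-1}F_e((1+t)/s)$. The argument of $F_e$ stays in a compact subset of $(0,\infty)$. In logarithmic coordinates, the factor $1+t$ translates it by $O(|t|)$. Such a translation changes an $H^{1/2}$ function by $O(|t|^{1/2})$ times its norm in $L^2$. This proves the second bound.

The integral in (4.1) is $O(1/\beta)$. Write $u'=\kappa u+w$ with $w\perp u$, and put $s=|u-u'|$. If $|w|\ge c_1s$, use $\langle u,v\rangle$ and $\langle u',v\rangle$ as two of the coordinates to get $O(1/s)$. Otherwise, for small $c_1$,
$$|h(u',v)-\kappa h(u,v)|=|\kappa-1+\langle w,v\rangle|\gtrsim s .$$
Then at each $v$ one factor is at most $\varphi_\beta(cs)\lesssim1/s$, and each factor has integral $O(1)$. ∎

The density of $q$ is bounded. So for any function $Z$ on $\mathbb R$, Lemma 4.2 gives the following bound for kernels acting on $L^2(\omega)$:
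$$\Big\|Z(h)-\delta(h)\!\int\! Z(t)\,dt\Big\|_{2\to2}\lesssim\int|Z(t)|\,|t|^{1/2}dt.\tag{4.2}$$

Call $r(\omega,\omega')$ *separable of size $\eta$* if it is a finite sum $\sum_jf_j(\omega)f_j'(\omega')$ with $\sum_j\|f_j\|_\infty\|f_j'\|_\infty\le\eta$. Sizes multiply under products. Multiplying a kernel by such an $r$ multiplies its operator norm by at most $\eta$.

**Lemma 4.3 (Averaging across the threshold).** Let $s\in\{0,1\}$ and $\sigma\le\beta\le1$, and let $r$ be separable of size $O(\beta)$. Consider the kernel $Z(h)-\delta(h)\int Z(t)\,dt$, where $r$ and $\xi$ are held fixed in the integral.

(a) If $Z(t)=t^s\big(\mathbf 1_{t\ge0}-\Phi(\frac{t-r}\beta)\big)$ or $Z(t)=\beta^s\varphi(\frac{t-r}\beta)$, its operator norm is $O(\beta^{s+3/2})$.

(b) If $Z(t)=t^s(\mathbf 1_{t+\xi\ge0}-\mathbf 1_{t\ge0})$, its integral against $f(\omega)f'(\omega')$ is $O(\beta^{s+3/2})\|f\|_\infty\|f'\|_\infty$.

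*Proof.* For (a), expand in powers of $r/\beta$ and apply (4.2) to each coefficient. The power $(r/\beta)^j$ has size at most $C^j$. For $j\ge1$, the Hermite formula for $\Phi^{(j)}$ and Cauchy–Schwarz give
$$\int|\Phi^{(j)}(t/\beta)|\,|t|^{s+1/2}dt\lesssim\beta^{s+3/2}\sqrt{j!}.$$
After division by $j!$ the series converges. The term $t^s(\mathbf 1_{t\ge0}-\Phi(t/\beta))$ is covered directly by (4.2).

For (b), condition on $\zeta,\zeta'$ and apply (4.2) in the identity frame. The error is $O(|\langle\zeta,\zeta'\rangle|^{s+3/2})\|f\|_\infty\|f'\|_\infty$, and we average it over $\zeta,\zeta'$. By (2.1), a change of frame divides both kernels by $(c_g(a)c_g(a'))^s$. This factor is absorbed into $f$ and $f'$. ∎

Let $\mathfrak g$ be the space of infinitesimal Lorentz maps
$$V(q)=\Theta q+w-\langle w,q\rangle q,\qquad \Theta^\top=-\Theta,\quad w\in\mathbb R^k .$$
They satisfy
$$LV=-h\,\langle w,q+q'\rangle.\tag{4.3}$$
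Let $\Pi$ be the orthogonal projection onto $\mathfrak g$ in $L^2(\omega;\mathbb R^k)$. On $\mathfrak g$, the $L^2$, supremum and coefficient norms are uniformly equivalent. The next lemma is an analogue of Korn's inequality.

**Lemma 4.4 (Rigidity).** For every $f\in L^2(\omega;\mathbb R^k)$, we have $\|f-\Pi f\|_2^2\lesssim\int(Lf)^2d\mu$.

*Proof.* Differentiate (2.1) on $\mathcal Q$. The substitution $f\mapsto Dg(a)^{-1}f$ then reduces the claim to the identity frame, since it carries $\mathfrak g$ to $\mathfrak g$.

First let $f\in L^2(\Omega_0;\mathbb R^k)$, and consider the quadratic form $\iint_{\Omega_0^2}(Lf)^2\delta(h)$. Its operator is a multiplication operator plus an integral operator built from $R_0$. The first is uniformly positive by Lemma 4.1. The second is compact, because $R_0$ is the norm limit of the operators $s^{-1}\int_0^sR_t\,dt$, which have bounded kernels. So the form has a spectral gap above its null space.

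We show that the null space is $\mathfrak g$. For $f$ in the null space and almost every $v\in\Omega_0$, the function $\langle f(\cdot),v\rangle$ is affine on $H_v\cap\Omega_0$. Fix a small ball in $\Omega_0$. On it, $\partial_w^2\langle f,e\rangle=0$ as a distribution, for all $e$ in an open set of directions and all $w\perp e$. Hence $\partial_w^2f$ is parallel to $w$ for an open set of $w$. This is a polynomial condition on $w$, so it holds for all $w$. Consequently there are distributions $\alpha_i$ with
$$\partial_i\partial_jf^l=\alpha_i\mathbf 1_{j=l}+\alpha_j\mathbf 1_{i=l}.$$
For $i\ne j$ we get $\partial_j\alpha_j=\partial_i\partial_j^2f^i=0$ and $\partial_i\alpha_j=\partial_j\partial_i^2f^i=2\partial_j\alpha_i$. Exchanging $i$ and $j$ shows that $\alpha$ is constant.

Since $\Omega_0$ is connected, $f(u)=w+\Theta u+\langle\alpha,u\rangle u$ throughout $\Omega_0$, for some vector $w$ and matrix $\Theta$. On $\mathcal Q$,
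$$0=Lf=\langle w+\alpha,u+v\rangle+\langle(\Theta+\Theta^\top)u,v\rangle .$$
Taking $u=v=\pm e$ for unit vectors $e$ gives $\alpha=-w$ and $\Theta^\top=-\Theta$. The reverse inclusion is (4.3).

For general $f$, put $\bar f(v)=\mathbb E[f\mid a=v]$. By Jensen's inequality and the gap, we may subtract an element of $\mathfrak g$ so that $\|\bar f\|_{L^2(\Omega_0)}^2\lesssim\int(Lf)^2d\mu$. Lemma 4.1 gives
$$|f(\omega)|^2\lesssim\int_{\Omega_0}\Big(\big(\langle f(\omega),v\rangle+\langle a,\bar f(v)\rangle\big)^2+|\bar f(v)|^2\Big)\delta(h(a,v))\,dv .$$
Average over $\omega$ and use Jensen's inequality again. ∎

## 5. Proof of Proposition 3.1

In Sections 5.1–5.3, constants do not depend on $\ell$.

### 5.1. Initialization

We use the following local form of the fundamental theorem of projective geometry [Sh, Theorem 3].

> Let $\Omega$ be a connected open subset of real projective space of dimension $k\ge2$. Consider an open family of lines, each meeting $\Omega$, whose union contains $\Omega$. Suppose a continuous injection $F$ of $\Omega$ into that projective space maps $l\cap\Omega$ into a line for every $l$ in the family. Then $F$ is the restriction of a projective linear map.

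**Lemma 5.1.** There is a compact set $\mathcal K\subset O(k,1)$, whose members have $c_g>0$ on $\overline\Omega$, for which the following holds with probability $1-o(1)$ over the seeds. For some $g\in\mathcal K$, Step 1 assigns to $\omega$ a position within $o(1)$ of $g(a)$, uniformly over all $\omega$ with $|\langle\zeta,\zeta_j\rangle|\le1/\log n$ for every seed $j$.

*Proof.* With probability $1-o(1)$ the seeds have three properties.

- They are $o(1)$-dense in $\overline\Omega$.
- The empirical frequency of every slab, and of every symmetric difference of two half-spaces, is within $m^{-1/3}/2$ of its probability. This is the Vapnik–Chervonenkis inequality.
- Distinct seeds satisfy $|h(a_i,a_j)|\ge m^{-5/2}$ and $|\langle\zeta_i,\zeta_j\rangle|\le m^{-3}$.

By Lemma 4.1, rounding the $a_j$ to the grid then gives a candidate of some constant level $M_0$.

Take any sequence of such seed sets, with candidates of level at most $M_0$. Along a subsequence, the sets $\{(a_j,b_j)\}$ converge in the Hausdorff metric. By Lemma 4.1 and the definition of a candidate, the limit is the graph of a $C$-bi-Lipschitz map $F$ on $\overline\Omega$, with $|F|\le M_0$ and
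$$h(u,v)\,h(Fu,Fv)\ge0 .$$

On $\Omega^2$ the two factors have the same sign. Indeed, if $h(u,v)=0$, both signs occur near $v$, so $h(Fu,Fv)=0$. If $h(u,v)\ne0$, then $h(Fu,\cdot)$ does not change sign near $Fv$, because $F$ is open on $\Omega$ by invariance of domain. A nonzero affine function with this property does not vanish at $Fv$.

Consider the lines $l\not\ni0$ such that both $l$ and the $(k-2)$-flat $l^*=\{v:l\subset H_v\}$ meet $\Omega$. They form an open family, which covers $\Omega$ by regularity. For such a line, choose linearly independent $v_1,\dots,v_{k-1}\in l^*\cap\Omega$. Near a point $u\in l\cap\Omega$, the functions $h(\cdot,v_i)$ take all $2^{k-1}$ strict sign patterns. So do the functions $h(\cdot,Fv_i)$, which all vanish at $Fu$. Hence the $Fv_i$ are linearly independent, and $F(l\cap\Omega)$ lies in the line $\bigcap_iH_{Fv_i}$.

By Shiffman's theorem, $F$ is induced by an invertible matrix $\Lambda$. Since $F$ is bounded, its denominator does not vanish on $\overline\Omega$, and we take it positive. Let $E=\operatorname{diag}(I_k,-1)$. For $v\in\Omega$, the form $(u,1)^\top\Lambda^\top E\Lambda(v,1)$ vanishes for $u$ in an open part of $H_v$. So every such $(v,1)$ is an eigenvector of $E\Lambda^\top E\Lambda$, and this matrix is scalar. The scalar is positive because signs are preserved. After rescaling, $\Lambda\in O(k,1)$.

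Let $\mathcal K$ consist of the Lorentz maps that, on $\overline\Omega$, have $c_g>0$, are bounded by $M_0$, and are $C$-bi-Lipschitz. The Jacobian of $g$ is $\pm c_g^{-(k+1)}$, so $c_g\asymp1$ on $\overline\Omega$. Hence $\mathcal K$ is compact. The subsequence argument shows that $\max_j|b_j-g(a_j)|=o(1)$ for some $g\in\mathcal K$.

For $\omega$ as in the statement, the noise affects only seeds in a slab of width $o(1)$. So $\omega$ has Hamming distance $o(1)$ from some seed. By Lemma 4.1, the seed $j$ chosen for it satisfies $|a_j-a|=o(1)$. ∎

Let $\mathcal K'$ be a small compact neighborhood of $\mathcal K\cup\{I\}$, and shrink $U$ accordingly. Lemma 5.1 used only the identity frame, so this choice is not circular.

### 5.2. The mean update

Define $\mathcal L_\beta f(\omega)=\mathbb E'[\varphi_\beta(h)\,Lf\,q']$, and define $\mathcal L_0$ with $\delta$ in place of $\varphi_\beta$. These operators are bounded, self-adjoint and nonnegative on $L^2$, with
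$$\langle f,\mathcal L_0f\rangle=\tfrac12\int(Lf)^2d\mu .$$
By Lemma 4.4, $\mathcal L_0$ has null space $\mathfrak g$ and a uniform spectral gap. By (4.2) and the Lipschitz property of $\rho_n$, $\|\mathcal L_\beta-\mathcal L_0\|_{2\to2}\lesssim\beta^{1/2}$.

**Lemma 5.2.** Let $b=q-f$, where $\|f\|_\infty\le\eta\le\beta$ and $\sigma\log n\le\beta\le1$. Put $\Delta=A-\Phi(h(b,b')/\beta)$. Then $\sup_\omega\mathbb E'|\Delta|\lesssim\beta$, and
$$\|\mathbb E'[\Delta b']-\mathcal L_\beta f\|_\infty\lesssim\beta^2+\eta^2/\beta,\qquad \|\mathbb E'[\Delta b']-\mathcal L_0f\|_2\lesssim\beta^{3/2}.$$

*Proof.* We have $h(b,b')=h-r$, where $r=Lf-\langle f(\omega),f(\omega')\rangle$ is separable of size $O(\eta)$. The first claim follows from the slab bound and (3.1). It allows us to replace the factor $b'$ by $q'$ at cost $O(\beta^2)$.

The map $t\mapsto\mathbb E'[\delta(h(a,a')-t)q']$ is Lipschitz, and $\langle\zeta,\zeta'\rangle$ is centered and independent of $a'$. Therefore $\mathbb E'[(A-\mathbf 1_{h\ge0})q']=O(\beta^2)$. What remains is
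$$\mathbb E'\big[\big(\mathbf 1_{h\ge0}-\Phi((h-r)/\beta)\big)q'\big].$$
Lemma 4.3(a) gives the $L^2$ bound, since $\int(\mathbf 1_{t\ge0}-\Phi((t-r)/\beta))\,dt=r$.

For the uniform bound, the odd function $\mathbf 1_{t\ge0}-\Phi(t/\beta)$ contributes $O(\beta^2)$, because the density of $q'$ is Lipschitz. Finally,
$$\Phi(h/\beta)-\Phi((h-r)/\beta)=r\varphi_\beta(h)+O\big((\eta/\beta)^2e^{-|h|/\beta}\big),$$
and the last term has mean $O(\eta^2/\beta)$. ∎

**Lemma 5.3.** Let $\ell$ be large, $0<\beta\le\ell^{-10}$ and $P=I-\mathcal L_\beta/\ell$. Then
$$\sup_t\|P^t\|_{\infty\to\infty}\lesssim1,\qquad \|P^{\ell^2}-\Pi\|_{\infty\to\infty}\lesssim1/\ell .$$

*Proof.* Write $\mathcal L_\beta=D+K$, where $D$ is multiplication by $\mathbb E'[\varphi_\beta(h)q'q'^\top]$. By Lemma 4.1, $B=I-D/\ell$ contracts pointwise by a factor $1-c/\ell$. Also $|Kf|\lesssim T|f|$, where $T$ has kernel $\varphi_\beta(h)$. Since $1/|u|$ is locally in $L^{3/2}(\mathbb R^k)$, (4.1) gives
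$$\|T^2|f|\|_\infty\lesssim\|f\|_3\le\|f\|_\infty^{1/3}\|f\|_2^{2/3}.$$
Expand
$$P^t=B^t-\ell^{-1}\!\!\sum_{i+i'=t-1}\!\!B^iKB^{i'}+\ell^{-2}\!\!\sum_{i+i'+j=t-2}\!\!B^iKB^{i'}KP^j .$$
For $\|f\|_\infty\le1$, the numbers $m_t=\|P^tf\|_\infty$ therefore satisfy
$$m_t\lesssim\Big(1+\frac t\ell\Big)e^{-ct/\ell}+\ell^{-2}\sum_{j<t}(t-j)e^{-c(t-j)/\ell}\,m_j^{1/3}\|P^jf\|_2^{2/3}.\tag{5.1}$$
Since $P$ is an $L^2$ contraction, $\max_{j\le t}m_j\lesssim1+\max_{j\le t}m_j^{1/3}$. This proves the first bound.

If $\Pi f=0$, comparison with $I-\mathcal L_0/\ell$ gives $\|P^jf\|_2\le e^{-cj/\ell}+C\ell^{-4}$ for $j\le\ell^2$. Then (5.1) gives $m_{\ell^2}\lesssim1/\ell$. If $V\in\mathfrak g$, then (4.3) gives $\|\mathcal L_\beta V\|_\infty\lesssim\beta\|V\|_\infty$. So $\|P^{\ell^2}V-V\|_\infty\lesssim\ell\beta\|V\|_\infty$. The two cases together give the second bound. ∎

### 5.3. The iteration

After each update, the position of an unused vertex is a function $b(\omega)$ of its latent variable, determined by the vertices used so far. For the analysis we modify this function in two ways.

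- Initially, set $b(\omega)=g(a)$ wherever the condition on $\omega$ in Lemma 5.1 fails.
- In an update, wherever the batch average differs from its conditional mean $\mathbb E'[\Delta b']$ by more than $\beta/\log^3n$, replace the average by that mean.

Work on the event of Lemma 5.1, and set $\eta_j=\max(2^{-j}\ell^{-12},\beta_*/\log^2n)$. Since $\beta_*\le\log^{-3}n$, for large $n$ we have
$$\eta_j\le\beta_j/\ell^2,\qquad \beta_j^2+\beta_j/\log^3n\le\eta_j/\ell^2 .\tag{5.2}$$

We claim that at the start of block $j$ there is a frame $g_j$, determined by the past, with $\|g_j(a)-b\|_\infty\le\eta_j$. For $j=0$ this is Lemma 5.1.

Assume the claim for $j$, and let $f_t=g_j(a)-b$ after $t$ updates of the block. As long as $\|f_t\|_\infty\le C_1\eta_j$, Lemma 5.2 and (5.2) give
$$f_{t+1}=Pf_t+O(C_1^2\eta_j/\ell^3)$$
in the supremum norm. Take $C_1$ large, and then $\ell$ large. By Lemma 5.3, the bound $\|f_t\|_\infty\le C_1\eta_j$ persists for $t\le\ell^2$, and
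$$f_{\ell^2}=V+O(\eta_j/\ell),\qquad V=\Pi f_0=O(\eta_j).$$
Set $g_{j+1}=\exp(-V)\circ g_j$. The error in this frame is $O(\eta_j/\ell+\eta_j^2)\le\eta_j/2\le\eta_{j+1}$. The total movement of the frames is $O(\sum_{j\le2J}\eta_j)=O(\ell^{-12})+o(1)$, so they remain in $\mathcal K'$. This proves the claim, along both continuations.

Given the past and a fixed $\omega$, the terms of a batch average are independent and bounded, with variance $O(\beta)$ by Lemma 5.2. By Bernstein's inequality, a replacement has probability at most
$$C\exp(-cN\beta/\log^6n)\le C\exp(-c\log^3n).\tag{5.3}$$
The initial replacement occurs at an independent vertex with probability at most $e^{-c\log^2n}$. By a union bound, with probability $1-o(1)$ the modified functions agree with the algorithm wherever it evaluates them.

Take $g=g_J$, and let $f^{(1)},f^{(2)}$ be the final errors in this frame. Then (a) holds. For $j\ge J$ we have $\beta_j=\beta_*$ and $\eta_j=\beta_*/\log^2n$. So throughout both continuations, the error in the frame $g$ is $O(J\beta_*/\log^2n)\le\beta_*$. This proves (b).

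### 5.4. Decorrelation

From now on constants may depend on $\ell$, and $\beta=\beta_*$ until the end of Section 6. Condition on the seeds and the first $J$ blocks. Then $g$ is fixed, and $f^{(1)},f^{(2)}$ are independent.

Condition also on $f^{(2)}$. The functional $f\mapsto\int\psi\,Lf\,Lf^{(2)}d\mu$ vanishes on $\mathfrak g$ and has norm $O(\beta)$. Write it as $\langle f,w\rangle$, where $w\perp\mathfrak g$ and $\|w\|_2\lesssim\beta$.

Let $P_0=I-\mathcal L_0/\ell$. By Lemma 5.2, the errors in the first continuation satisfy
$$f_{t+1}=P_0f_t-\epsilon_t/\ell+e_t,\qquad \mathbb E\|e_t\|_2^2\lesssim\beta^3 .$$
Here $\epsilon_t$ is the centered batch average before any replacement. By (5.3), the replacements can be absorbed into $e_t$.

The row and column integrals of $|\Delta|$ are $O(\beta)$. By the Schur test, for any fixed $w'$, the variable $\langle\epsilon_t,w'\rangle$ has conditional mean zero and conditional variance $O(\beta^2\|w'\|_2^2/N)$.

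Now unroll the $J\ell^2$ steps. The spectral gap gives $\|P_0^{J\ell^2}w\|_2\le\|w\|_2/n$ for large $\ell$. Hence
$$\mathbb E\langle f^{(1)},w\rangle^2\lesssim\Big(\frac{\beta^2}{n^2}+\frac{J\beta^2}N+J^2\beta^3\Big)\|w\|_2^2\lesssim\beta^5\log^2n .$$
Chebyshev's inequality gives (c). ∎

## 6. Proof of Proposition 3.2

Condition on the training vertices, and use the functions of Proposition 3.1. Then $S(\psi)$ and $W(\psi)$ are U-statistics in the test vertices. Write $h^{(\alpha)}=h-r_\alpha$, where $r_\alpha=Lf^{(\alpha)}+O(\beta^2)$ is separable of size $O(\beta)$. The kernel $Y$ equals $Z(h)$, where
$$Z(t)=\beta\varphi\Big(\frac{t-r_1}\beta\Big)-(2t-r_1-r_2)\Big(\mathbf 1_{t+\xi\ge0}-\Phi\Big(\frac{t-r_1}\beta\Big)\Big).$$

**Variance.** We have $|Y|\lesssim\beta e^{-|h|/\beta}+(|\xi|+\beta)\mathbf 1(|h|\le|\xi|)$. By (3.1), $\sup_\omega\mathbb E'|Y|\lesssim\beta^2$ and $\mathbb EY^2\lesssim\beta^3$. Therefore
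$$\operatorname{Var}S(\psi)\lesssim\beta^4/n+\beta^3/n^2\lesssim\beta^5 .$$

**Mean.** Evaluating $\psi$ at $(q,q')$ instead of at the estimated positions changes the mean by $O(\beta^3)$. The function $Z$ is a sum of terms from Lemma 4.3, where each term with $s=0$ carries a separable factor of size $O(\beta)$. Hence
$$\mathbb ES(\psi)=\int\psi\Big(\int Z(t)\,dt\Big)d\mu+O(\beta^{5/2}).$$
For any real $x$,
$$\int\Big(\mathbf 1_{t\ge0}-\Phi\Big(\frac{t-x}\beta\Big)\Big)dt=x,\qquad \int2t\Big(\mathbf 1_{t\ge0}-\Phi\Big(\frac{t-x}\beta\Big)\Big)dt=x^2+\beta^2 .$$
Shifting $t$ by $\xi$ gives the identity for which $Y$ was designed:
$$\int Z(t)\,dt=(\xi+r_1)(\xi+r_2).$$

Replace each $r_\alpha$ by $Lf^{(\alpha)}$, at cost $O(\beta^3)$, and expand the product.

- By (3.1), $\int\psi\,\xi^2d\mu=\sigma^2\int\psi\,(\chi_*\otimes\chi_*)^2d\mu+O(\beta^3)$.
- We have $\int\psi\,\xi\,Lf^{(\alpha)}d\mu=0$. Each summand of $Lf^{(\alpha)}$ depends on only one of $\zeta,\zeta'$, and $\xi$ is odd in the other.
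- The remaining term is bounded by Proposition 3.1(c).

Chebyshev's inequality now gives the claim for $S$.

For $W$, Lemma 4.3(a) gives $\mathbb EW(\psi)=\int\psi\,d\mu+O(\beta^{1/2})$. The variance is $O(1/n+1/(\beta n^2))=O(\beta)$, and Chebyshev's inequality applies again. ∎

## 7. Proof of Theorem 2.4

In this section we do not truncate. The plan is to reveal every point up to a random dilation of size about $1/n$, and then to absorb the noise into these dilations.

### 7.1. Symmetric shifts

Fix a smooth $Q\ge0$ supported in $[-1,1]$, with $\int Q^4=1$. Let $\gamma_1,\gamma_2,\dots$ be independent with density $Q^4$. For $x\in\mathbb R^s$, let $\pi_x$ be the law of $(\gamma_1,\dots,\gamma_s)\pm x$, with one fair random sign.

**Lemma 7.1.** Uniformly in $s$, we have $d_{\rm H}(\pi_x,\pi_{x'})\lesssim|x-x'|_1(|x|_1+|x'|_1)$.

*Proof.* Let $Q_s=Q^{\otimes s}$. The $L^4$ norms of $Q_s$ and of its first and second partial derivatives are bounded independently of $s$. The square root of the density of $\pi_x$ is
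$$\mathcal N\big(Q_s(\cdot-x),Q_s(\cdot+x)\big),\qquad \mathcal N(y,y')=\sqrt{(y^4+y'^4)/2}.$$
The function $\mathcal N$ is homogeneous of degree two and smooth away from $0$. So its gradient is Lipschitz and vanishes at $0$.

The derivative of the root density with respect to $x$, in a direction $w$, vanishes at $x=0$ by symmetry. By Hölder's inequality, its $L^2$ norm at $x$ is therefore $O(|x|_1|w|_1)$. Integrate along the segment from $x$ to $x'$. ∎

### 7.2. Reduction to a subcritical graph

Let $\beta=\kappa/n$, for a small constant $\kappa$. Draw $w_i$ independently from $\nu$, and put $v_i=e^{\beta\gamma_i}w_i$.

The root densities of $\nu$ and $\nu_\theta$ are uniformly Lipschitz and compactly supported. So a translation or dilation of size $t$ moves these laws by $O(t)$ in Hellinger distance. By convexity and tensorization of $d_{\rm H}^2$, the law of $(a_i)_{i\le n}$ under $\nu_\theta$ is within
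$$O\big(\sqrt{n/\lambda}+\sqrt n\,\beta\big)=o(1)$$
of the law of $(g_\theta(v_i))_{i\le n}$. Couple these two vectors so that they agree with probability $1-o(1)$. By (2.1), the edge rule becomes
$$\langle v_i,v_j\rangle\ge1-\langle\zeta_i,\zeta_j\rangle c_\theta(v_i)c_\theta(v_j).$$

We replace it by the rule
$$\langle w_i,w_j\rangle\exp\big(\beta(\gamma_i+\gamma_j)+\xi_{ij}^\theta\big)\ge1,\qquad \xi_{ij}^\theta=\langle\zeta_i,\zeta_j\rangle c_\theta(w_i)c_\theta(w_j).\tag{7.1}$$
The variables $\langle\zeta_i,\zeta_j\rangle/\sigma$ have exponential tails, uniformly in $d$. So with probability $1-o(1)$,
$$\max_{i\ne j}|\langle\zeta_i,\zeta_j\rangle|\lesssim\sigma\log n=o(\beta).\tag{7.2}$$
On this event, the two thresholds for $\langle v_i,v_j\rangle$ differ by $O(\beta\sigma\log n)$. A disagreement forces $|h(g_\theta v_i,g_\theta v_j)+\langle\zeta_i,\zeta_j\rangle|\lesssim\beta\sigma\log n$. By the slab bound, this happens for some pair with probability $O(n^2\beta\sigma\log n)=o(1)$.

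Let $\Gamma$ be the graph of pairs with $e^{-3\beta}\le\langle w_i,w_j\rangle\le e^{3\beta}$. It depends only on $w=(w_i)$. On the event (7.2), every pair outside $\Gamma$ is decided by $w$.

**Lemma 7.2.** For small $\kappa$, the components $\mathcal C$ of $\Gamma$ satisfy $\mathbb E\sum_{\mathcal C}|\mathcal C|^8\lesssim n$. The expected number of edges in components that contain a cycle is $O(\log n)$.

*Proof.* Given $w_i$, the pair $ij$ lies in $\Gamma$ with probability at most $C\beta$. So a given tree on $s$ vertices is present with probability at most $(C\beta)^{s-1}$. The component of a given vertex therefore has at least $s$ vertices with probability at most
$$\binom n{s-1}s^{s-2}(C\beta)^{s-1}\le(C'\kappa)^{s-1}.$$
This proves the first claim.

The edge indicator of $\Gamma$ is $O(\beta\varphi_\beta(h))$. Apply (4.1) and integrate over one more slab. A path of length three with fixed endpoints is then present with probability $O(\beta^3\log n)$. Consequently, a given cycle with one attached path, on $s$ vertices in total, is present with probability $O((C\beta)^s\log n)$.

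There are at most $sn^s$ such subgraphs, allowing the attached path to be empty. Every edge of a component with a cycle lies in one of them. The expected number of such edges is thus $O(\log n)\sum_ss^2(C\kappa)^s=O(\log n)$. ∎

The sum $\gamma_i+\gamma_j$ has a bounded density. So given $w$, deleting $\xi_{ij}^\theta$ from (7.1) changes a given edge with probability $O(\sigma/\beta)$. We delete it on all edges of components with a cycle. This changes the graph with probability $O(n\sigma\log n)=o(1)$.

We have shown that, with probability $1-o(1)$, $G_{\nu_\theta}$ equals the graph $\tilde G^\theta$ defined as follows:

- outside $\Gamma$, use $\mathbf 1(\langle w_i,w_j\rangle\ge1)$;
- on components with a cycle, use (7.1) without $\xi_{ij}^\theta$;
- on tree components, use (7.1).

In the same way, $G_\nu^\infty$ can be coupled with the graph $\tilde G^\infty$ obtained by deleting all the $\xi_{ij}^\theta$. Given $w$, the components of $\Gamma$ contribute independently to each of these graphs.

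### 7.3. Absorbing the noise

Condition on $w$, and let $\mathcal C$ be a tree component with a chosen root. There is a unique $x^\theta\in\mathbb R^{\mathcal C}$ that vanishes at the root and satisfies
$$x_i^\theta+x_j^\theta=\xi_{ij}^\theta/\beta\qquad\text{for all edges }ij\text{ of }\mathcal C .$$
On $\mathcal C$, the graph $\tilde G^\theta$ is the noiseless rule applied to $\gamma+x^\theta$. Moreover,
$$|x^\theta|_1\lesssim M_{\mathcal C},\qquad |x^\theta-x^0|_1\lesssim|\theta|M_{\mathcal C},\qquad M_{\mathcal C}:=\frac{|\mathcal C|}\beta\sum_{ij\in E(\mathcal C)}|\langle\zeta_i,\zeta_j\rangle|.$$

A tree is bipartite. Negating the $\zeta_i$ on one side preserves their law, and it negates $x^\theta$ for all $\theta$ at once. Hence the law of $\gamma+x^\theta$ is the average of $\pi_{x^\theta}$ over $\zeta$. By Lemma 7.1 and joint convexity of $d_{\rm H}^2$,
$$d_{\rm H}^2(\gamma+x^\theta,\gamma+x^0)\lesssim\theta^2\,\mathbb EM_{\mathcal C}^4\lesssim\theta^2|\mathcal C|^8(\sigma/\beta)^4 .$$
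The same bound without the factor $\theta^2$ holds for $d_{\rm H}^2(\gamma+x^0,\gamma)$.

Sum over the components and use Lemma 7.2. Since $\sqrt n\,(\sigma/\beta)^2\asymp n^{5/2}/\lambda^2$,
$$\mathbb E_w\,d_{\rm TV}(\tilde G^\theta,\tilde G^0\mid w)\lesssim|\theta|\frac{n^{5/2}}{\lambda^2},\qquad \mathbb E_w\,d_{\rm TV}(\tilde G^0,\tilde G^\infty\mid w)\lesssim\frac{n^{5/2}}{\lambda^2}.\tag{7.3}$$
This proves (a) and (b).

### 7.4. The estimation bound

Take $\theta=c\min(1,\lambda^2/n^{5/2})$ with $c$ small. By (7.3), we can couple the experiments under $\nu$ and $\nu_\theta$, with a common $w$, so that their graphs agree with probability at least $3/4-o(1)$.

With probability $1-o(1)$, the normalized clean clouds are within $O(\lambda^{-1/2}+1/n)=o(\theta)$ of $(w_i)$ and $(g_\theta w_i)$ respectively, in root mean square. By (2.1),
$$\langle g_\theta u,g_\theta v\rangle=\langle u,v\rangle-\theta\,h(u,v)(u^1+v^1)+O(\theta^2).$$
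The polynomials $\langle u,v\rangle$ and $h(u,v)(u^1+v^1)$ are linearly independent in $L^2(\nu\otimes\nu)$. By the law of large numbers, with probability $1-o(1)$ the sine of the angle between the two Gram matrices is at least $2c'\theta$.

The loss $\operatorname{err}$ is the sine of the angle between two lines, so it satisfies the triangle inequality. When the graphs agree, the common estimate therefore has loss at least $c'\theta$ in one of the two experiments. The two failure probabilities sum to at least $3/4-o(1)$, which proves (c). ∎
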